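\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Complex Burgers-Type Equations Solvable for Every Initial Measure\\
and Their Functional Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Endo, Katori and Sakuma solved the hydrodynamic equations of Dyson's Brownian motion and of the Bru--Wishart process by functional equations for the $R$-transform. We consider all equations $\partial_tG+B(z,G)\partial_zG=C(z,G)$ with holomorphic coefficients for Cauchy transforms of measures on the line or the half-line. Among those which become linear for the $R$-transform, we determine exactly which have a global solution in probability measures for every initial probability measure. Each of them is solved by a functional equation of the same shape, without moment assumptions. On the half-line they include free analogues of branching processes with immigration and jumps. The proof rests on a criterion that does not need linearity: if the coefficients are holomorphic also at $G=0$, then global solvability in measures of mass at most one, for all initial measures, is equivalent to explicit inequalities involving only point masses. As a further application we treat a family of equations whose characteristic curves are elliptic functions.
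\end{abstract}

\section{Introduction and results}

\subsection{Transforms of measures and Burgers-type equations}

The hydrodynamic limits of the classical stochastic log-gases are described by first-order equations for Cauchy transforms. The method of characteristic curves solves any such equation locally. It does not say whether the result is again the Cauchy transform of a positive measure. That question is the subject of this paper.

Let $\C^\pm$ be the open upper and lower half-planes. We treat two state spaces $S$ together, each with two associated domains:
\[
S=\R,\quad D=\C^+,\quad E=\C^-;\qquad\qquad
S=\R_+:=[0,\infty),\quad D=E=\C\setminus\R_+ .
\]
Let $\cM(S)$ be the compact set of positive measures on $S$ of mass at most one, with the vague topology. Let $\cP(S)$ be the set of probability measures and $\cP^0(S)$ the set of those with bounded support. The \emph{Cauchy transform} is
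\[
G_\mu(z):=\int_S\frac{\mu(dx)}{z-x},\qquad z\in D .
\]
If $S=\R$, the limits $z\to\infty$ in $D$ and $\xi\to0$ in $E$ are non-tangential. If $S=\R_+$, they are taken along the negative axis. The words ``large $z$'' and ``small $\xi$'' are understood in the same way. We have $zG_\mu(z)\to\mu(S)$. For $\mu\in\cP(S)$, the function $G_\mu$ is injective for large $z$ and its inverse is defined for small $\xi$. The \emph{$R$-transform}
\[
R_\mu(\xi):=\xi\,G_\mu^{\langle-1\rangle}(\xi)-1
\]
tends to $0$ with $\xi$ and determines $\mu$ \cite[Section 5]{BV}.

Dyson's Brownian motion ($S=\R$) and the Bru--Wishart process ($S=\R_+$) lead to
\begin{gather}
\partial_tG+G\,\partial_zG=0,\label{Dyson}\\
\partial_tG+(2zG+\lambda-1)\,\partial_zG=-G^2.\label{Wishart}
\end{gather}
For $\mu_0\in\cP^0(S)$, Endo, Katori and Sakuma \cite[Theorem 1.1]{EKS} showed that solutions satisfy, respectively,
\begin{equation}\label{EKS}
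R_{\mu_t}(\xi)=R_{\mu_0}(\xi)+t\xi^2,\qquad
R_{\mu_t}(\xi)=\frac1{1-t\xi}R_{\mu_0}\Big(\frac{\xi}{1-t\xi}\Big)+\frac{\lambda t\xi}{1-t\xi}.
\end{equation}
Their third formula, for the chiral model, is the second one rewritten through the map $x\mapsto x^2$.

We study the general equation
\begin{equation}\label{PDE}
\partial_tG+B(z,G)\,\partial_zG=C(z,G),\qquad z\in D.
\end{equation}
Put
\[
\Lambda:=\{(z,G_\mu(z)):z\in D,\ \mu\in\cM(S)\},\qquad
\Lambda^\times:=\{(z,g)\in\Lambda:g\ne0\}\subset D\times E .
\]
Throughout, $B$ and $C$ are holomorphic on an open set $U$ with $\Lambda^\times\subset U\subset D\times\C$. If $S=\R_+$, we assume that $U$ is invariant under complex conjugation and that $B$ and $C$ commute with it. We call $(B,C)$ \emph{regular} if $U\supset\Lambda$. Real polynomials are an example.

A \emph{solution} is a continuous path $(\mu_t)$ in $\cM(S)$ such that $G_{\mu_t}(z)$ is differentiable in $t$ and satisfies \eqref{PDE}. If $(B,C)$ is not regular, we require $\mu_t\ne0$. A solution is \emph{global} if it is defined for all $t\ge0$.

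\subsection{Results for the $R$-transforms}

In terms of $R=R_{\mu_t}(\xi)$, equation \eqref{PDE} reads $\partial_tR+C\,\partial_\xi R=\xi B+zC$, where $z=(R+1)/\xi$ and $B,C$ are evaluated at $(z,\xi)$. This is a linear equation precisely when $C$ does not depend on $z$ and $B$ is affine in $z$. We write such coefficients as
\begin{equation}\label{affine}
B(z,g)=z\,a(g)+b(g),\qquad C(g)=g^2\{c(g)-b(g)\}-g\,a(g),\qquad U=D\times E .
\end{equation}
Here $a,b,c$ are holomorphic on $E$, and real on the negative axis if $S=\R_+$. They may be singular at $g=0$.

A holomorphic function $f$ on $E$ is a \emph{Pick function} if $\Im f\le0$ on $\C^-$ and, when $S=\R_+$, $f$ is real on the negative axis. By Nevanlinna's theorem this means that
\begin{equation}\label{Nev}
f(g)=f_0+f_1g+\int_S\Big(\frac1{s-g}-\frac{s}{1+s^2}\Big)\varrho(ds),
\qquad f_0\in\R,\quad f_1\ge0,\quad\varrho\ge0 .
\end{equation}
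We put $k(f):=\varrho(\{0\})=-\lim_{\xi\to0}\xi f(\xi)$. For $S=\R_+$, we call $f$ a \emph{Stieltjes function} if
\begin{equation}\label{Sti}
f(g)=f_\infty+\int_{\R_+}\frac{\varrho(ds)}{s-g},\qquad f_\infty\ge0,\quad\varrho\ge0 .
\end{equation}
This holds if and only if both $f(g)$ and $gf(g)$ are Pick functions \cite{KK}.

\begin{Theorem}\label{thm:R}
For equation \eqref{PDE} with coefficients \eqref{affine}, the following are equivalent.
\begin{enumerate}
\item[$(a)$] Every $\mu_0\in\cP^0(S)$ starts a global solution with values in $\cP(S)$.
\item[$(b)$] If $S=\R$: $a$ is a real constant, $b$ and $c$ are Pick functions, and $k(c)=0$.

If $S=\R_+$: $a$ is a Pick function, $b$ and $c$ are Stieltjes functions, $k(c)=0$, and
\begin{equation}\label{Grey}
\int_0^1\frac{dy}{y\,(1+|a(-y)|)}=\infty .
\end{equation}
\end{enumerate}
In this case every $\mu_0\in\cP(S)$ starts exactly one global solution. It takes values in $\cP(S)$, and for each $t\ge0$ and small $\xi$,
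\begin{equation}\label{Rformula}
R_{\mu_t}(\xi)=A_t(\xi)\,R_{\mu_0}(\phi_t(\xi))+R_{\mu^0_t}(\xi).
\end{equation}
Here $(\mu_t^0)$ is the solution starting from $\delta_0$, the function $\phi_t=\phi_t(\xi)$ solves $\partial_t\phi_t=-C(\phi_t)$ with $\phi_0=\xi$, and
\[
A_t(\xi)=\exp\int_0^t\phi_s\{c(\phi_s)-b(\phi_s)\}\,ds,\qquad
R_{\mu_t^0}(\xi)=\int_0^tA_s(\xi)\,\phi_s\,c(\phi_s)\,ds .
\]
Moreover, there are univalent maps $\omega_t\colon D\to D$ with $G_{\mu_0}\circ\omega_t=\phi_t\circ G_{\mu_t}$ on all of $D$.
\end{Theorem}

\begin{Remark}
The formulas \eqref{EKS} are the cases $(a,b,c)=(0,g,g)$ and $(2g,\lambda-1,\lambda)$. The second triple satisfies $(b)$ only for $\lambda\ge1$. For $\lambda<1$, the second formula must therefore be read as conditional on the existence of a solution. The last assertion of the theorem is a subordination property in the spirit of \cite{Bia}, of the kind asked about in \cite[Section 1.2]{EKS}.
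\end{Remark}

\begin{Remark}
Several cases of $(b)\Rightarrow(a)$ are known. The case $a=0$, $b=c$ is convolution with a free convolution semigroup \cite{Voi,BV}. The case $a=b=0$ is convolution with a monotone semigroup; see \cite{FHS}. For $\lambda\ge1$, the solution of \eqref{Wishart} was expressed through free convolutions by Voit and Woerner \cite{VW}. Kahn \cite{Kahn} expressed it through the rectangular free convolution, for arbitrary initial measures; see \cite{CM} for a version for polynomials. What is added here is the complete class of equations, with necessary and sufficient conditions.

The model for the statement is the classification of branching processes with immigration by Kawazu and Watanabe \cite{KW}. Condition \eqref{Grey} corresponds to the classical test for non-explosion \cite{KW,Grey}.
\end{Remark}

\subsection{Results for the Cauchy transforms}

We now drop the assumption \eqref{affine}. Write $B_\mu(z):=B(z,G_\mu(z))$ and $C_\mu(z):=C(z,G_\mu(z))$. We call a holomorphic function $W$ on $D$ \emph{expanding} if, for all $z\in\C^+$,
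\begin{equation}\label{expand}
\Im W(z)\le\Im z\cdot\Re W'(z)\quad(S=\R),\qquad\qquad
\Im\frac{W(z)}z\le0\quad(S=\R_+),
\end{equation}
and if, in the second case, $W$ is real on the negative axis. Let $(Z_t,\Gamma_t)$ be the flow in $U$ of the characteristic system
\begin{equation}\label{char}
\dot z=B(z,g),\qquad\dot g=C(z,g).
\end{equation}

\begin{Theorem}\label{thm:G}
Let $(B,C)$ be regular. Every $\mu_0\in\cP^0(S)$ starts a global solution of \eqref{PDE} in $\cM(S)$ if and only if the following conditions hold.
\begin{enumerate}
\item[{\rm(C1)}] For every $x\in S$, the function $B_{\delta_x}$ is expanding and
\[
\Im\{B_{\delta_x}(z)+(z-x)^2C_{\delta_x}(z)\}\le0,\qquad z\in\C^+ .
\]
\item[{\rm(C2)}] If $S=\R_+$, then for every $p\in(0,1)$ the function $B_{p\delta_0}$ is expanding and
\[
\Im\Big\{\frac pz\,B_{p\delta_0}(z)+z\,C_{p\delta_0}(z)\Big\}\le0,\qquad z\in\C^+ .
\]
\end{enumerate}
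In this case every $\mu_0\in\cM(S)$ starts exactly one global solution. For $t\ge0$ and $z\in D$, the value $G_{\mu_t}(z)$ is the only $g$ for which the flow from $(z,g)$ is defined at time $-t$ and
\begin{equation}\label{Gformula}
\Gamma_{-t}(z,g)=G_{\mu_0}(Z_{-t}(z,g)).
\end{equation}
The function $\omega_t(z):=Z_{-t}(z,G_{\mu_t}(z))$ is a univalent self-map of $D$.
\end{Theorem}

\begin{Remark}
Measures of mass less than one are needed here, because mass can reach infinity in finite time. Conditions (C1) and (C2) define a convex cone, so the coefficients of such equations can be added. Existence theorems for particular families of Burgers--Loewner equations are given in \cite{HS,HSS}. We know of no earlier necessary and sufficient condition for \eqref{PDE}. The reduction to a small set of test data resembles the Borcea--Br\"and\'en description of linear operators preserving real-rooted polynomials \cite{BB}; see \cite{CJ} for links between P\'olya--Schur theory and free probability. The proofs below do not use that theory.
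\end{Remark}

\subsection{Applications}

The first application adds jumps to the Bru--Wishart equation. Let $\alpha\in\R$ and $\sigma,\lambda\ge0$. Let $\Pi$ and $N$ be positive measures on $(0,\infty)$ with $\int\min(x,x^2)\,\Pi(dx)<\infty$ and $\int\log(1+x)\,N(dx)<\infty$. Define a branching mechanism and an immigration mechanism by
\[
\psi(g):=\alpha g+\sigma g^2-\int\{\log(1-xg)+xg\}\,\Pi(dx),\qquad
\chi(g):=\lambda g-\int\log(1-xg)\,N(dx).
\]

\begin{Proposition}\label{prop:CBI}
Let $S=\R_+$.
\begin{enumerate}
\item[$(i)$] The equation
\begin{equation}\label{CBI}
\partial_tG+\partial_z\{(z-1/G)\,\psi(G)+\chi(G)\}=0
\end{equation}
has a global solution in $\cP(\R_+)$ for every $\mu_0\in\cP(\R_+)$ if and only if
\begin{equation}\label{Gind}
\lambda\ge\sigma\qquad\text{and}\qquad N(dx)+\Pi((x,\infty))\,dx\ \ge\ x\,\Pi(dx).
\end{equation}
In that case, with $\partial_t\phi_t=\psi(\phi_t)$ and $\phi_0(\xi)=\xi$, we have for small $\xi$
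\begin{equation}\label{KWformula}
\frac{R_{\mu_t}(\xi)}{\xi}=\phi_t'(\xi)\,\frac{R_{\mu_0}(\phi_t(\xi))}{\phi_t(\xi)}
+\frac{d}{d\xi}\int_0^t\chi(\phi_s(\xi))\,ds .
\end{equation}
\item[$(ii)$] Let $0<\kappa\le1$, $\lambda\ge1$ and $t\ge0$. For every $\mu_0\in\cP(\R_+)$ there is $\mu_t\in\cP(\R_+)$ such that, for small $\xi$,
\[
R_{\mu_t}(\xi)=\frac1{1+t(-\xi)^\kappa}\,R_{\mu_0}\Big(\frac{\xi}{\{1+t(-\xi)^\kappa\}^{1/\kappa}}\Big)
-\frac{\lambda t(-\xi)^\kappa}{1+t(-\xi)^\kappa}.
\]
\end{enumerate}
\end{Proposition}

The second formula in \eqref{EKS} is the case $\psi=g^2$, $\chi=\lambda g$ of $(i)$, and the case $\kappa=1$ of $(ii)$. Formula \eqref{KWformula} has the form of the derivative of the Kawazu--Watanabe formula for the logarithm of a Laplace transform. Classically, branching and immigration can be chosen independently. Here \eqref{Gind} couples them. Its first inequality is analogous to the drift condition for affine processes on positive matrices \cite{CFMT}. The second is the corresponding constraint on the jumps.

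The second application concerns equations that are in general not linear for the $R$-transform. Let $q(z)=\sum_{j=0}^4q_jz^j$ and $\ell(z)=\sum_{j=0}^2\ell_jz^j$ be real polynomials, and consider
\begin{equation}\label{quartic}
\partial_tG+\partial_z\{H(z,G)\}=0,\qquad
H(z,g):=q\,g^2+\Big(\ell-\frac{q'}2\Big)g+\frac{q''}{12}-\frac{\ell'}2 .
\end{equation}

\begin{Proposition}\label{prop:ell}
Equation \eqref{quartic} has a global solution in $\cM(S)$ for every $\mu_0\in\cM(S)$ if and only if $q\ge0$ on $S$ and, when $S=\R_+$,
\begin{equation}\label{ends}
q_0=q_4=0,\qquad\ell_0\ge q_1/2,\qquad\ell_2\le-q_3/2 .
\end{equation}
The solution is then unique and is given by \eqref{Gformula}. Along each characteristic curve, $\dot z^2$ is a polynomial in $z$ of degree at most four. Thus $z(t)$ is an elliptic function or a degeneration of one.
\end{Proposition}

Equations \eqref{Dyson} and \eqref{Wishart} are the cases $(q,\ell)=(1/2,0)$ and $(z,\lambda-1/2)$.

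The paper proceeds as follows. Section~\ref{sec:pre} describes the set $\Lambda$ and proves a compactness lemma and an estimate in the hyperbolic metric. Section~\ref{sec:gen} proves Theorem~\ref{thm:G}. Theorem~\ref{thm:R} and the two propositions are derived in Section~\ref{sec:proofs}. Section~\ref{sec:rem} contains further remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{The values of Cauchy transforms}

The fibre $K(z):=\{g:(z,g)\in\Lambda\}$ is the convex hull of $\{1/(z-x):x\in S\}\cup\{0\}$. Put
\[
h_1:=\Im g+|g|^2\Im z,\qquad h_2:=\Im(zg).
\]
Let $z\in\C^+$. If $S=\R$, then $K(z)$ is the disc $\{h_1\le0\}$. If $S=\R_+$, it is the circular segment $\{h_1\le0,\ h_2\le0\}$, bounded by the arc $\{1/(z-x):x\ge0\}$ and the chord $\{p/z:0\le p\le1\}$. In the latter case $K(\bar z)$ is the mirror image of $K(z)$, and $K(z)=[1/z,0]$ for $z<0$. The part of $\Lambda$ over a compact subset of $D$ is compact.

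Since $h_1=|g|^2\Im(z-1/g)$ for $g\ne0$, the derivatives along \eqref{char} satisfy
\begin{equation}\label{hdot}
\dot h_1=|g|^2\Im(B+C/g^2)\quad\text{on }\{h_1=0,\ g\ne0\},\qquad\quad
\dot h_2=\Im(gB+zC).
\end{equation}
So the displayed inequalities in (C1) and (C2) say that the field \eqref{char} does not point out of $\Lambda$.

\begin{Lemma}\label{lem:sec}
A holomorphic function $G$ on $D$ whose graph lies in $\Lambda$ is the Cauchy transform of a unique $\mu\in\cM(S)$.
\end{Lemma}

\begin{proof}
On $\C^+$ we have $\Im G\le0$ and $|G(z)|\le1/\Im z$. By Nevanlinna's theorem, $G=G_\mu$ for a unique $\mu\in\cM(\R)$. If $S=\R_+$, then $G$ is holomorphic and real on the negative axis. By Stieltjes inversion, $\mu$ has no mass there.
\end{proof}

Vague convergence in $\cM(S)$ is equivalent to locally uniform convergence of Cauchy transforms. Put
\[
m(\mu):=-\Im G_\mu(i)=\int\frac{\mu(dx)}{1+x^2},\qquad
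\cM_\delta:=\{\mu\in\cM(S):m(\mu)\ge\delta\},\quad\delta>0 .
\]
The set $\cM_\delta$ is compact and convex, and the Cauchy transforms of its elements have graphs in $\Lambda^\times$.

\begin{Lemma}\label{lem:comp}
For each $\delta>0$ there is $\tau=\tau(B,C,\delta)>0$ with the following property. Let $(B_n,C_n)\to(B,C)$ uniformly on compact subsets of $\Lambda^\times$, and let $(\mu^n_t)$ be a global solution for $(B_n,C_n)$. If $\mu_0^n\to\mu_0$ and $m(\mu_0)>2\delta$, then $\mu_0$ starts a solution for $(B,C)$ on $[0,\tau]$ with values in $\cM_\delta$.
\end{Lemma}

\begin{proof}
Choose $M>0$ strictly larger than $|C_\mu(i)-B_\mu(i)G_\mu'(i)|$ for all $\mu\in\cM_\delta$, and put $\tau=\delta/M$. For large $n$ we have $|\partial_tm(\mu_t^n)|\le M$ as long as $\mu^n_t\in\cM_\delta$. Hence $\mu^n_t\in\cM_\delta$ for $t\le\tau$. By the equation, $\partial_tG_{\mu_t^n}(z)$ is then bounded uniformly in $n$, in $t\le\tau$ and in $z$ from a compact set. The Arzel\`a--Ascoli theorem gives a convergent subsequence, and we pass to the limit in the equation integrated in time.
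\end{proof}

\subsection{Characteristic curves and the hyperbolic metric}

A \emph{characteristic} is a solution of \eqref{char} in $U$. If $(\mu_t)$ solves \eqref{PDE} and $\dot z=B_{\mu_t}(z)$, then $(z,G_{\mu_t}(z))$ is a characteristic by the chain rule. By uniqueness for \eqref{char}, the set of times at which a given characteristic lies on the graph of $G_{\mu_t}$ is therefore open. It is also closed. Hence, on any time interval on which both are defined,
\begin{equation}\label{stay}
g(t)=G_{\mu_t}(z(t))\text{ for one }t\quad\Longrightarrow\quad g(t)=G_{\mu_t}(z(t))\text{ for all }t .
\end{equation}

Let $\iota\colon D\to\C^+$ be the identity if $S=\R$, and the square root if $S=\R_+$. Let $d$ be the distance on $D$ obtained by pulling back the metric $|d\zeta|/\Im\zeta$, and let $\|\cdot\|$ be the corresponding length of tangent vectors. Fix a base point $z_*\in D$. The next estimate is of a kind familiar for generators of holomorphic semigroups \cite{BCD}.

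\begin{Lemma}\label{lem:hyp}
Let $z(\cdot)$ be a $C^1$ curve in $D$. Suppose that for each $s$ there is an expanding function $W_s$ with $\dot z(s)=W_s(z(s))$ and $\|W_s(z_*)\|\le M$. Then
\begin{equation}\label{apriori}
d(z_*,z(s))\le d(z_*,z(t))+M(t-s),\qquad s\le t .
\end{equation}
\end{Lemma}

\begin{proof}
Fix $s$, write $W=W_s$, and let $f_\varepsilon$ be the local flow of $-W$. Let first $S=\R$. By \eqref{expand},
\[
\frac{\partial}{\partial\varepsilon}\log\frac{|f_\varepsilon'|}{\Im f_\varepsilon}
=-\Re W'(f_\varepsilon)+\frac{\Im W(f_\varepsilon)}{\Im f_\varepsilon}\le0 .
\]
So for small $\varepsilon>0$ the map $f_\varepsilon$ does not lengthen the geodesic from $z_*$ to $z(s)$. Since $z(s-\varepsilon)=f_\varepsilon(z(s))+o(\varepsilon)$, the triangle inequality gives
\[
d(z_*,z(s-\varepsilon))\le d(z_*,z(s))+M\varepsilon+o(\varepsilon).
\]
This implies \eqref{apriori}.

Let $S=\R_+$. In the coordinate $\zeta=\iota(z)$ the field $W$ becomes $W(\zeta^2)/(2\zeta)$. Apply \eqref{Nev} to the Pick function $-W(z)/z$. It shows that the new field is a locally uniform limit of positive combinations of
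\[
\pm\zeta,\qquad-\zeta^3,\qquad\frac{\zeta}{\zeta^2-x}\quad(x\ge0).
\]
Each of these satisfies the first inequality in \eqref{expand}. For $\pm\zeta$ and $-\zeta^3$ this is a direct computation. The last one has negative imaginary part on $\C^+$, and the Schwarz--Pick lemma gives, for holomorphic $V$,
\begin{equation}\label{SP}
\Im V\le0\text{ on }\C^+\quad\Longrightarrow\quad\Im V(\zeta)\le-\Im\zeta\cdot|V'(\zeta)| .
\end{equation}
Thus the first case applies.
\end{proof}

\section{Solvability of general Burgers-type equations}\label{sec:gen}

Theorem~\ref{thm:G} is the combination of the two propositions in this section. The first does not require regularity. Its main idea is to compare two solutions whose initial Cauchy transforms agree to high order at one point.

\begin{Proposition}\label{prop:nec}
Suppose that every $\mu_0\in\cP^0(S)$ starts a global solution of \eqref{PDE}. Then {\rm(C1)} and {\rm(C2)} hold, and $B_\nu$ is expanding for every non-zero $\nu\in\cM(S)$.
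\end{Proposition}

\begin{proof}
The set $\cP^0(S)$ is dense in $\cM(S)$. By Lemma~\ref{lem:comp}, every $\mu_0\in\cM(S)$ with $m(\mu_0)>2\delta$ therefore starts a solution in $\cM_\delta$ on $[0,\tau]$, where $\tau$ does not depend on $\mu_0$. Take $\mu_0=\delta_x$ or $p\delta_0$. By \eqref{stay}, the characteristic from $(z,G_{\mu_0}(z))$ stays in $\Lambda$ for a short time. Then \eqref{hdot} gives the displayed inequalities in (C1) and (C2). It remains to prove that $B_\nu$ is expanding.

\emph{Step 1: a perturbation.} For $w\in D$ put
\[
\beta_w(z):=\frac{\iota(z)-\iota(w)}{\iota(z)-\overline{\iota(w)}} .
\]
This maps $D$ conformally onto the unit disc, and $|\beta_w(z)|=\tanh(d(z,w)/2)$. Fix $w$, with $w<0$ if $S=\R_+$, and let $v=\iota(w)$. For $n\ge1$ define measures on $\R$ by
\[
\gamma(dx):=\frac{\Im v}{\pi|x-v|^2}\,dx,\qquad
\gamma_n(dx):=\Re\Big[\Big(\frac{x-v}{x-\bar v}\Big)^{n+1}\Big]\gamma(dx).
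\]
The function $-i\,(\Im v)(\zeta-v)^n(\zeta-\bar v)^{-n-2}$ is holomorphic on the closed upper half-plane and is $O(\zeta^{-2})$. Its imaginary part on $\R$ is $-\pi$ times the density of $\gamma_n$. Hence it is the Cauchy transform of $\gamma_n$, and $\gamma_n$ has total mass zero.

If $S=\R_+$, then $\gamma$ and $\gamma_n$ are symmetric. We replace them by their images under $x\mapsto x^2$. The Cauchy transform of the image at $\zeta^2$ is the original one at $\zeta$ divided by $\zeta$. In both cases we obtain
\[
\gamma\in\cP(S),\qquad|\gamma_n|\le\gamma,\qquad\gamma_n(S)=0,\qquad G_{\gamma_n}=F\beta_w^{\,n},
\]
where $F$ is holomorphic, has no zeros in $D$, and does not depend on $n$.

Fix $\varepsilon\in(0,1)$ and put $\mu_0=(1-\varepsilon)\nu+\varepsilon\gamma$ and $\mu_0^n=\mu_0+\varepsilon\gamma_n$. These measures belong to $\cM(S)$ and dominate $(1-\varepsilon)\nu$. So they start solutions on a common interval $[0,\tau]$ with values in a common set $\cM_\delta$. Denote their Cauchy transforms by $G_t$ and $G_t^n$.

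\emph{Step 2: distances do not decrease.} The difference $\Delta^n=G^n-G$ satisfies
\[
\partial_t\Delta^n+B(z,G)\,\partial_z\Delta^n=V_n\Delta^n,
\]
where
\[
V_n:=\int_0^1\big\{\partial_gC(z,G+s\Delta^n)-\partial_gB(z,G+s\Delta^n)\,\partial_zG^n\big\}\,ds .
\]
Since $\cM_\delta$ is compact and convex, $V_n$ is bounded on compact subsets of $[0,\tau]\times D$, uniformly in $n$.

Let $f_t$ be the flow of $\dot z=B(z,G_t(z))$ started at time $0$. It does not depend on $n$. On a given relatively compact open subset of $D$ containing $w$, it is defined and univalent for small $t$. On that set,
\[
\Delta_t^n(f_t(z))=\varepsilon F(z)\,\beta_w(z)^n\exp\int_0^tV_n(s,f_s(z))\,ds .
\]
Thus $\Delta^n_t$ has a zero of order $n$ at $f_t(w)$, and $|\Delta_t^n(f_t(z))|\ge M_0|\beta_w(z)|^n$ with $M_0>0$ independent of $n$.

On the other hand, $|\Delta_t^n|\le2/\operatorname{dist}(\cdot,S)$. So $|\Delta_t^n|$ is bounded by a constant $M_r$ on the compact set $\{|\beta_{f_t(w)}|\le r\}$, for each $r<1$. For $r$ close to $1$, the Schwarz lemma gives
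\[
M_0|\beta_w(z)|^n\le M_r\,r^{-n}\,|\beta_{f_t(w)}(f_t(z))|^n .
\]
Take $n$-th roots, and let $n\to\infty$ and then $r\to1$. We obtain
\begin{equation}\label{dist}
d(f_t(z),f_t(w))\ge d(z,w).
\end{equation}

\emph{Step 3: differentiation.} If $S=\R$, let $z\to w$ in \eqref{dist}. This gives $|f_t'(w)|/\Im f_t(w)\ge1/\Im w$. Differentiating at $t=0$, we obtain \eqref{expand} for $B_{\mu_0}$ at the point $w$.

If $S=\R_+$, take $z\in\C^+$ and choose $w=-|z|$ in Step 1. The point $f_t(w)$ stays negative. For $z'\in\C^+$ and $w'<0$ we have
\[
\cosh d(z',w')=\frac{|z'|+|w'|}{2\sqrt{|z'w'|}}\cdot\frac1{\sin(\frac12\arg z')} .
\]
At $(z',w')=(f_t(z),f_t(w))$ the first factor is $1+O(t^2)$. Hence \eqref{dist} gives
\[
\Im\frac{B_{\mu_0}(z)}z=\partial_t\arg f_t(z)\big|_{t=0}\le0 .
\]
In both cases we let $\varepsilon\to0$ and obtain \eqref{expand} for $B_\nu$ at an arbitrary point of $\C^+$.
\end{proof}

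\begin{Proposition}\label{prop:suf}
Let $(B,C)$ be regular and satisfy {\rm(C1)} and {\rm(C2)}. Then every $\mu_0\in\cM(S)$ starts exactly one global solution, and it has the properties stated in Theorem~\ref{thm:G}.
\end{Proposition}

\begin{proof}
\emph{Step 1: a bound backward in time.} We claim that each point of $\Lambda$ lies on the graph of some $G_\mu$ for which $B_\mu$ is expanding. Fix $z\in\C^+$ and consider the function of $g$ given by
\[
\Im B-\Im z\cdot\Re(\partial_zB-g^2\partial_gB)\quad(S=\R),\qquad\qquad\Im(B/z)\quad(S=\R_+).
\]
It is harmonic near $K(z)$. It is non-positive on $\partial K(z)$ by (C1), (C2) and continuity, and hence on all of $K(z)$.

If $S=\R_+$, it follows that every $B_\mu$ is expanding. If $S=\R$, it follows that $B_\mu$ is expanding whenever $G_\mu'=-G_\mu^2$. This applies to $G_\mu=0$ and to $G_\mu(z)=1/(z-v)$ with $\Im v\le0$, and these graphs cover $\Lambda$. The claim is proved. By Lemma~\ref{lem:hyp}, every characteristic lying in $\Lambda$ satisfies \eqref{apriori} with the same constant $M=\max_{g\in K(z_*)}\|B(z_*,g)\|$.

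\emph{Step 2: $\Lambda$ is invariant forward in time.} We use Nagumo's theorem \cite{Nag}: a relatively closed subset of an open set is forward invariant under a locally Lipschitz vector field that belongs to its tangent cone at each of its points.

Consider the part of $\Lambda$ over $\C^+$. By \eqref{hdot}, (C1), (C2) and continuity, each defining function $h_j$ satisfies $\dot h_j\le0$ at the points of $\Lambda$ where it vanishes. Its gradient in $g$ is non-zero there. If $S=\R_+$ and both functions vanish, the two gradients are linearly independent, because the chord meets the circle transversally. So the field lies in the tangent cone. A characteristic starting in $\Lambda$ therefore remains in $\Lambda$ while $z\in\C^+$. This completes the step for $S=\R$.

For $S=\R_+$ the same holds over $\C^-$ by symmetry. The real points of $U$ form a set that is invariant in both time directions, and every point of $\Lambda$ with $z<0$ is real. Hence a characteristic starting in $\Lambda$ with $z\notin\R$ never reaches $z<0$. Finally, the real points of $\Lambda$ are limits of non-real ones, so their characteristics stay in $\Lambda$ by continuous dependence.

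\emph{Step 3: the transported graph is a graph.} Let $(z_t(\zeta),g_t(\zeta))$ be the characteristic starting from $(\zeta,G_{\mu_0}(\zeta))$. Let $O\subset[0,\infty)\times D$ be the relatively open set of pairs $(t,\zeta)$ for which it is defined, and let $O_t$ be the section of $O$ at time $t$.

The map $(t,\zeta)\mapsto(t,z_t(\zeta))$ from $O$ to $[0,\infty)\times D$ is proper. Indeed, suppose that the images of $(t_n,\zeta_n)$ lie in a compact set. By Steps 1 and 2, the corresponding characteristics on $[0,t_n]$ all lie in one compact set $L\subset\Lambda$. Along a subsequence, $(t_n,\zeta_n)\to(t,\zeta)$ with $\zeta\in D$. By continuous dependence, the characteristic from $\zeta$ lies in $L$ at all times less than $t$ at which it is defined. It therefore extends beyond time $t$, and $(t,\zeta)\in O$.

Fix $z\in D$. The zero set of the holomorphic function $z_t(\cdot)-z$ on $O_t$ is compact, hence finite. By properness, the zeros at nearby times lie in small discs around these zeros. By Rouch\'e's theorem, their number with multiplicity is locally constant in $t$. At $t=0$ it equals one. Thus $z_t\colon O_t\to D$ is biholomorphic for every $t\ge0$.

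\emph{Step 4: conclusion.} Put $\omega_t=z_t^{\langle-1\rangle}$ and $G_t=g_t\circ\omega_t$. By the implicit function theorem, $G_t(z)$ is $C^1$ in $(t,z)$. Its graph lies in $\Lambda$, so $G_t=G_{\mu_t}$ by Lemma~\ref{lem:sec}. Differentiating $G_t(z_t(\zeta))=g_t(\zeta)$ in $t$ gives \eqref{PDE}. By \eqref{stay}, every solution starting from $\mu_0$ satisfies the same identity. Since $z_t$ is onto, the solution is unique.

Finally, \eqref{Gformula} says that $(z,g)=(z_t(\zeta),g_t(\zeta))$ for some $\zeta\in O_t$. This holds exactly when $g=G_t(z)$, and then $\zeta=\omega_t(z)$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:R}}

Put $u=z-1/g$ and $p=zg$. For the coefficients \eqref{affine}, along characteristics,
\begin{equation}\label{up}
\dot u=B+\frac C{g^2}=u\,a(g)+c(g),\qquad
\dot p=gB+zC=(1-p)\,g\,b(g)+p\,g\,c(g).
\end{equation}
We assume $(b)$ in Steps 1--3, and $(a)$ in Steps 4--6.

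\emph{Step 1: local existence.} Replace each $f\in\{a,b,c\}$ by $f_n(g)=f(g-i/n)$ if $S=\R$, and by $f_n(g)=f(g-1/n)$ if $S=\R_+$. This preserves the classes of Pick and Stieltjes functions. The resulting pairs $(B_n,C_n)$ extend holomorphically across $g=0$, so they are regular. They converge to $(B,C)$ locally uniformly on $D\times E$.

By \eqref{up}, they satisfy the displayed inequalities in (C1) and (C2). If $S=\R$, then $az+b_n(1/(z-x))$ is expanding by \eqref{SP}. If $S=\R_+$, then \eqref{Sti} gives
\[
\frac{B_n(z,g)}z=a_n(g)+\frac{b_\infty}z+\int\frac{\varrho_n(ds)}{sz-zg},
\]
where $\varrho_n$ is the measure representing $b_n$. For $(z,g)\in\Lambda$ and $z\in\C^+$, each term has non-positive imaginary part, since $\Im g\le0$ and $\Im(zg)\le0$.

So Proposition~\ref{prop:suf} applies to $(B_n,C_n)$. By Lemma~\ref{lem:comp}, every $\mu\in\cM(S)$ with $m(\mu)>2\delta$ starts a solution for $(B,C)$ on $[0,\tau(B,C,\delta)]$.

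\emph{Step 2: the flow near $g=0$.} Fix $T>0$. We claim that $\phi_t(\xi)$ exists for $|t|\le T$ when $\xi$ is small, and that $\phi_t(\xi)\to0$ uniformly in $|t|\le T$ as $\xi\to0$.

If $S=\R$, then $C(\xi)/\xi\to k(b)-a$, which is real. So $\partial_t\log\phi_t=a-k(b)+o(1)$ as long as $\phi_t$ is small and stays in a sector slightly wider than the one containing $\xi$. Over the time $T$, the argument of $\phi_t$ changes by $o(1)$ and its modulus by a bounded factor. This proves the claim.

If $S=\R_+$, then $\xi b(\xi)$ and $\xi c(\xi)$ are bounded on $[-1,0)$. Hence $|C(-y)|\le My(1+|a(-y)|)$ for $0<y\le1$. The claim follows from \eqref{Grey} by separation of variables.

\emph{Step 3: global existence and the formula.} Let $\mu_0\in\cP(S)$ and let $\eta$ be small. For $0\le s\le T$ put $g(s)=\phi_{-s}(\eta)$, let $r$ solve the linear equation
\begin{equation}\label{lin}
\dot r=g\{c(g)-b(g)\}\,r+g\,c(g),\qquad r(0)=R_{\mu_0}(\eta),
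\end{equation}
and put $z(s)=(1+r(s))/g(s)$. As $\eta\to0$, the coefficient of $r$ stays bounded. The initial value tends to zero, and so does the last term, because $k(c)=0$. Hence $r\to0$ and $z(s)\to\infty$ in $D$, uniformly on $[0,T]$.

By \eqref{up} with $p=1+r$, the curve $(z,g)$ is a characteristic. It starts on the graph of $G_{\mu_0}$. By \eqref{stay}, any solution on $[0,t]\subset[0,T]$ starting from $\mu_0$ satisfies
\begin{equation}\label{hit}
G_{\mu_t}(z(t))=g(t).
\end{equation}
Letting $\eta\to0$ gives $\mu_t(S)=\lim z(t)g(t)=1$.

Now choose $\eta=\phi_t(\xi)$. Then \eqref{hit} says that $R_{\mu_t}(\xi)=r(t)$. Solving \eqref{lin} with $g(s)=\phi_{t-s}(\xi)$ gives \eqref{Rformula}. The inhomogeneous term is $R_{\mu_t^0}$ because $R_{\delta_0}=0$. In particular, the solution is unique.

Finally, fix one small $\eta$. The measures $\mu$ for which the graph of $G_\mu$ meets the compact curve $\{(z(s),g(s)):0\le s\le T\}$ form a compact set that does not contain $0$. So \eqref{hit} gives $m(\mu_t)>2\delta$ for some $\delta>0$ that does not depend on $t\le T$. By Step 1, the solution can be prolonged in steps of length $\tau(B,C,\delta)$ until it reaches time $T$. As $T$ is arbitrary, it is global. In particular, $(a)$ holds.

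\emph{Step 4: necessity of the Pick and Stieltjes properties.} Assume $(a)$ and apply Proposition~\ref{prop:nec}. As $z$ runs over $\C^+$, each of $1/(z-x)$ and $p/z$ runs over $\C^-$.

By (C1) and \eqref{up}, $xa+c$ is a Pick function for every $x\in S$. Hence $c$ and $a$ are Pick functions. If $S=\R$, so is $-a$, and $a$ is a real constant. If $S=\R_+$, then (C2) and \eqref{up}, with $p\to0$ and $p\to1$, show that $gb(g)$ and $gc(g)$ are Pick functions.

Let $g\in\C^-$ and $x>0$. Then $(x+i\varepsilon,g)\in\Lambda^\times$ for small $\varepsilon>0$. Choose $\nu$ so that the graph of $G_\nu$ passes through this point. Apply \eqref{expand} to $B_\nu$ there, and let $\varepsilon\to0$. If $S=\R_+$, we get $\Im\{a(g)+b(g)/x\}\le0$, and $x\to0$ gives $\Im b(g)\le0$. If $S=\R$, we take for $\nu$ a Cauchy distribution, so that $B_\nu'=a-g^2b'(g)$ at the point. We again get $\Im b(g)\le0$.

Thus $b$ is a Pick function. If $S=\R_+$, it follows that $b$ and $c$ are Stieltjes functions.

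\emph{Step 5: subordination, and necessity of $k(c)=0$.} Let $(\mu_t)$ be a global solution in $\cP(S)$. By Proposition~\ref{prop:nec}, each $B_{\mu_s}$ is expanding. Also, $B_{\mu_s}(z_*)$ is continuous in $s$. By Lemma~\ref{lem:hyp}, the solution of $\dot z=B_{\mu_s}(z)$ with any prescribed value $z(t)\in D$ exists on all of $[0,t]$. The map $\omega_t\colon z(t)\mapsto z(0)$ is univalent. The function $g(s)=G_{\mu_s}(z(s))$ solves $\dot g=C(g)$, which gives $G_{\mu_0}\circ\omega_t=\phi_t\circ G_{\mu_t}$.

Let $S=\R_+$ and $z(t)<0$. Along this characteristic, $g<0$ and $0<p\le1$. By \eqref{Sti}, $gb(g)\le0$ and $gc(g)\le-k(c)$. So \eqref{up} gives $\dot p\le-k(c)p$. Hence $zG_{\mu_t}(z)\le e^{-k(c)t}$ for all $z<0$. Letting $z\to-\infty$ gives $k(c)=0$.

Let $S=\R$. Since $c(g)+k(c)/g$ is a Pick function and $h_1\le0$, we have
\[
\Im c(g)\le-k(c)\Im(1/g)\le-k(c)\Im z .
\]
The function $e^{-as}\Im z(s)$ is non-increasing, because $\Im b(g)\le0$. By \eqref{up},
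\[
\frac d{ds}\big(e^{-as}\Im u(s)\big)\le-k(c)\,e^{-at}\Im z(t),\qquad0\le s\le t .
\]
As $\Im u(0)\le0$, we obtain $\Im\{z-1/G_{\mu_t}(z)\}\le-k(c)\,t\Im z$ on $\C^+$. At $z=iy$ the left side is $o(y)$ as $y\to\infty$, since $\mu_t$ has mass one. So $k(c)=0$.

\emph{Step 6: necessity of \eqref{Grey}.} Let $S=\R_+$ and suppose that the integral is finite. Since $a$ is non-decreasing on the negative axis, $a(0-)=+\infty$. For small $y>0$,
\[
C(-y)=y\{a(-y)+O(1)\}\ge\tfrac12\,y\,(1+|a(-y)|).
\]
So the solution of $\dot g=C(g)$ with small $g(0)<0$ increases to $0$ in a finite time $T$, and $T\to0$ as $g(0)\to0$.

Take $\mu_0=\delta_1$, and choose $z(0)<0$ so large in modulus that $g(0)=1/(z(0)-1)$ is small. Then $p(0)<1$ is close to $1$. Define $p$ on $[0,T)$ by the linear equation in \eqref{up}. While $0\le p\le1$, its derivative is non-positive and bounded by a constant independent of $z(0)$. Hence $1/2\le p\le p(0)$ on $[0,T)$ if $|z(0)|$ is large enough.

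Then $(z,g)=(p/g,g)$ is a characteristic, and $z(t)\to-\infty$ as $t\uparrow T$. By \eqref{stay},
\[
z(t)\,G_{\mu_t}(z(t))\le p(0)<1 .
\]
But $\mu_t\to\mu_T$ vaguely and all these measures have mass one, so the convergence is weak. The left side therefore tends to $1$. This contradiction completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:CBI}}

$(i)$ Equation \eqref{CBI} has the form \eqref{affine} with
\[
a=\psi',\qquad b=\chi'-(\psi/g)',\qquad c=\chi',\qquad C=-\psi .
\]
Explicitly,
\[
a(g)=\alpha+2\sigma g+\int\frac{x^2g}{1-xg}\,\Pi(dx),\qquad
c(g)=\lambda+\int\frac{x}{1-xg}\,N(dx).
\]
So $a$ is a Pick function with $a(0-)=\alpha$, and \eqref{Grey} holds. Also, $c$ is a Stieltjes function with $k(c)=0$. Integration by parts gives
\[
\frac d{dg}\,\frac{-\log(1-xg)}g=\int_0^x\frac{s\,ds}{(1-sg)^2}
=\frac{x^2}{1-xg}-\int_0^x\frac{s\,ds}{1-sg}.
\]
By Fubini's theorem,
\[
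b(g)=\lambda-\sigma+\int_0^\infty\frac1{x^{-1}-g}\,\big\{N(dx)+\Pi((x,\infty))\,dx-x\,\Pi(dx)\big\},
\]
where each of the three measures integrates $\min(1,x)$. The signed measure is determined by $b$ through Stieltjes inversion, and $b(-\infty)=\lambda-\sigma$. Hence $b$ is a Stieltjes function if and only if \eqref{Gind} holds. Theorem~\ref{thm:R} gives the first assertion.

Since $g(c-b)=\psi'-\psi/g$, we have $A_t(\xi)=\xi\phi_t'(\xi)/\phi_t(\xi)$. Thus \eqref{Rformula} becomes \eqref{KWformula}.

$(ii)$ The functions
\[
a=-(1+1/\kappa)(-g)^\kappa,\qquad b=(\lambda-1)(-g)^{\kappa-1},\qquad c=\lambda(-g)^{\kappa-1}
\]
satisfy condition $(b)$ of Theorem~\ref{thm:R}, and $C=-(-g)^{1+\kappa}/\kappa$. Therefore
\[
(-\phi_t)^{-\kappa}=(-\xi)^{-\kappa}+t,\qquad
A_t=\frac1{1+t(-\xi)^\kappa},\qquad R_{\mu_t^0}=\lambda(A_t-1).
\]
Substitution in \eqref{Rformula} gives the result. \qed

\subsection{Proof of Proposition \ref{prop:ell}}

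Here $B=\partial_gH$ and $C=-\partial_zH$ are real polynomials, so Theorem~\ref{thm:G} applies. Expanding $q(x)$, $q'(x)$ and $\ell(x)$ around $z$ gives
\[
B_{\delta_x}(z)+(z-x)^2C_{\delta_x}(z)=\frac{2q(x)}{z-x}+\frac{q'(x)}2+\ell(x).
\]
So the displayed inequality in (C1) is equivalent to $q\ge0$ on $S$. Assume this from now on. We have
\[
B_{\delta_x}(z)=\frac{2q(x)}{z-x}+\Big\{2\,\frac{q(z)-q(x)}{z-x}-\frac{q'(z)}2+\ell(z)\Big\}.
\]
The cubic terms in the braces cancel, leaving a real polynomial of degree at most two. Such a polynomial gives equality in the first condition of \eqref{expand}. Together with \eqref{SP}, this settles the case $S=\R$.

Let $S=\R_+$. Put $e_0=\ell_0-q_1/2$ and $e_\infty=-\ell_2-q_3/2$, and write $\equiv$ for equality up to a real constant. For $x>0$,
\[
\frac{B_{\delta_x}(z)}z\equiv\frac{2q(x)/x}{z-x}+\frac{e_0-2q_0/x}z+(2q_4x-e_\infty)\,z .
\]
This has non-positive imaginary part on $\C^+$ if and only if $e_0\ge2q_0/x$ and $e_\infty\ge2q_4x$. Since $q_0,q_4\ge0$, these inequalities hold for all $x>0$ exactly when \eqref{ends} holds. The case $x=0$ follows by continuity.

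Under \eqref{ends}, the condition $q\ge0$ gives $q_1,q_3\ge0$. At $g=p/z$ we compute
\begin{align*}
B/z&\equiv\frac{2pq_1+e_0}z-\{2(1-p)q_3+e_\infty\}\,z,\\
gB+zC&\equiv\frac{p(pq_1+e_0)}z-(1-p)\{(1-p)q_3+e_\infty\}\,z .
\end{align*}
Both have non-positive imaginary part on $\C^+$, so (C2) holds.

Finally, $H$ takes a constant value $H_0$ along each characteristic. Since $\dot z=2qg+\ell-q'/2$,
\[
\dot z^2=\Big(\frac{q'^2}4-\frac{qq''}3\Big)+(2q\ell'-q'\ell)+\ell^2+4H_0\,q .
\]
The terms of degree five and six cancel within each pair of parentheses. \qed

\section{Concluding remarks}\label{sec:rem}

1. The function $z-1/G_\mu(z)$ is covariant under real M\"obius maps, so Theorem~\ref{thm:G} can be moved to a bounded interval. For instance, the push-forward by $x\mapsto x/(1-x)$ turns the equation of Demni's free Jacobi process \cite{Dem}, with parameters $\lambda,\theta>0$, into \eqref{quartic} with
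\[
q=\lambda\theta\,z(1+z)^2,\qquad\ell-q'/2=(1+z)\{\theta(1-\lambda)(1+z)-z\}.
\]
An atom at $1$ becomes missing mass. Condition \eqref{ends} becomes the usual parameter range $\lambda\le1$, $\theta(1+\lambda)\le1$. In this range the initial-value problem raised in \cite[Section 5]{EKS} is thus a case of \eqref{Gformula}. For earlier treatments of the Jacobi equation by characteristics, see \cite{IU,Ham}.

2. Two cases are not decided here. If the coefficients are singular at $g=0$ and not of the form \eqref{affine}, we have proved only the necessary conditions of Proposition~\ref{prop:nec}. Outside the class \eqref{affine}, we also give no criterion for the conservation of mass.

3. The solutions above are constructed analytically. It would be interesting to obtain \eqref{CBI} with $\Pi\ne0$ as the hydrodynamic limit of a particle system, and to see the constraint \eqref{Gind} arise there.

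\end{document}
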